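# Physics-Informed B-Spline Networks Diverge at Obtuse Corners

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed B-spline networks impose Dirichlet data by assigning boundary control points, a feature that is advertised for discontinuous data. When the data jump at a corner, however, two sides compete for one control point, and existing convergence theory does not apply. In this paper, we determine what the loss minimizers do as the knot spacing $h$ tends to zero, for exit probabilities of Brownian motion from a convex quadrilateral. A jump is harmless unless it sits at an obtuse vertex. At a vertex of angle $\omega>\pi/2$, it makes the $L^2$ error *grow* like $h^{\pi/\omega-2}$, with an explicit profile that fills the domain. This holds for every degree $d\ge3$, every value of the corner control point, and almost every shape of the corner. Over the family of all target arcs, the worst error has exactly this order, with $\omega$ the largest angle, on every convex quadrilateral other than a rectangle. Supplying the exact solution as training data does not prevent the divergence. Smoothing the jump over a width $\delta\gg h$ prevents it if and only if $\delta\gg h^{2-2\omega/\pi}$. Finally, subtracting one explicit function per obtuse vertex restores convergence.

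## 1 Introduction

The physics-informed deep B-spline network (PI-BSNet) of Wang et al. (2026) represents a PDE solution by a clamped tensor-product spline. The boundary control points are assigned from the data, and the others are trained on the squared PDE residual. Its main examples are hitting probabilities, whose data jump from 0 to 1 where two faces of the domain meet. A control point shared by two faces keeps whichever value is assigned last. Since this changes the data on one knot interval only, one expects the choice to become irrelevant under refinement. The guarantees of Wang et al. do not settle the matter, because they concern differentiable or Lipschitz solutions.

We therefore ask: *when the assigned data jump, do the minimizers converge, and does the corner control point matter?*

The answer is already surprising on the unit square. Let $s$ be the probability that a Brownian motion with covariance matrix $A$ leaves the square through the bottom side. If the two components are uncorrelated, the minimizers converge to $s$. For almost every $A$, they diverge.

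**Contribution.** For stationary exit problems on convex quadrilaterals, we prove an **error expansion** with one explicit mode per obtuse vertex. We compute the amplitudes of these modes and prove **divergence at an exact rate** for almost every corner shape. Without any exceptional set, we obtain a **sharp smoothing threshold** and **matching upper and lower bounds** for the worst error over all targets. The lower bounds persist with a data loss and for finite time horizons. To our knowledge, it was not known that exact enforcement of bounded Dirichlet data can make residual minimizers diverge for the Laplace equation on a convex domain.

## 2 Related Work

**Hard constraints.** Building boundary values into the ansatz goes back to Lagaris et al. (1998). Müller & Zeinhofer (2022) show that it upgrades error control from $H^{1/2}$ to $H^2$, and Tepakbong et al. (2026) give a priori bounds in $H^2$. These results concern $H^2$ solutions, whereas a solution with a boundary jump is not even in $H^1$. Duvigneau (2026) studies hard-constrained splines numerically. Sukumar & Roy (2026) treat a different vertex problem, the unbounded Laplacian of approximate distance functions. Another line of work enriches the ansatz with known singular functions (Hu et al., 2023; arXiv:2612.42761).

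**Rough data and corner pollution.** Galerkin methods with suitably projected $L^2$ boundary data converge on every convex polygon (Berggren, 2004; Apel et al., 2016). See Houston & Wihler (2012) for jumps. At reentrant corners they suffer a global loss of accuracy called pollution (Wahlbin, 1984). Remedies include dual singular functions (Blum & Dobrowolski, 1982), local energy corrections (Egger et al., 2014) and, for least-squares methods, weighted norms (Lee et al., 2006). Residual minimization for the Laplacian leads to a hinged-plate problem, whose singularities at convex corners are classical (Blum & Rannacher, 1980).

We borrow the duality argument with singular functions from this literature, and the local energy argument from Nitsche & Schatz (1974). The new points are that pollution becomes unbounded growth on a convex domain, and that its coefficient can be proved nonzero.

## 3 Setting

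### 3.1 Problem Formulation

Let $\Omega\subset\mathbb R^2$ be an open quadrilateral with all angles less than $\pi$. A *target* is an open arc $\Gamma\subset\partial\Omega$ with two distinct endpoints. Its *exit data* $g$ equal 1 on $\Gamma$, equal 0 off $\overline\Gamma$, and equal a fixed number $\gamma\in[0,1]$ at the endpoints. The probability $s(x)$ that Brownian motion started at $x$ leaves $\Omega$ through $\Gamma$ is the bounded solution of

$$\Delta s=0\ \text{ in }\Omega,\qquad s=g\ \text{ on }\partial\Omega .$$

It does not depend on $\gamma$. A general covariance matrix reduces to this case by a linear change of variables. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and $\Delta^{-1}$ for the inverse of the Dirichlet Laplacian.

### 3.2 B-Splines and Assigned Control Points

Fix a degree $d\ge3$. Let $B_1,\dots,B_\ell$ be the B-splines on $[0,1]$ with clamped equispaced knots of spacing $h=1/(\ell-d)$, and let $\bar x_1=0,\dots,\bar x_\ell=1$ be their Greville points. With the bilinear diffeomorphism $F:[0,1]^2\to\overline\Omega$, set

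$$S_h=\Big\{\Big(\sum_{i,j}c_{ij}\,B_i\otimes B_j\Big)\circ F^{-1}\Big\},\qquad S_h^0=S_h\cap H_0^1(\Omega).$$

Each boundary control point is assigned the value $c_{ij}=g(F(\bar x_i,\bar x_j))$, and $g_h$ denotes the resulting boundary spline. If $\Gamma$ is a side, this sets one row of control points to 1, except that its two corners receive $\gamma$. Assigning the sides one after another, as PI-BSNet does, corresponds to $\gamma\in\{0,1\}$.

### 3.3 Physics-Informed Minimizers

We study

$$s_h=\operatorname{argmin}\big\{\|\Delta\phi\|^2:\ \phi\in S_h,\ \phi=g_h\text{ on }\partial\Omega\big\}.\tag{1}$$

This is the physics loss in the limit of dense collocation. The minimizer is unique and depends linearly on $g$. A wide enough coefficient network can output arbitrary control points at finitely many training parameters, so (1) is what exact training returns. The data loss is added in Section 4.4.

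## 4 Theoretical Analysis

This section states the results. The proofs are in Appendix A.

### 4.1 Structure of the Error

At a vertex $v$ of angle $\omega_v$, use polar coordinates $\rho_v>0$ and $0<\theta_v<\omega_v$, and put $\lambda_v=\pi/\omega_v$. Let $\mathcal O$ be the set of obtuse vertices, that is, those with $1<\lambda_v<2$. Fix $\sigma\in(0,\frac12]$ such that, at every vertex, $\sigma<\lambda_v-1$ and no integer multiple of $\lambda_v$ lies in $(2,2+\sigma]$.

Choose $r_0$ so small that the disc of radius $4r_0$ about any vertex meets only the two adjacent sides. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ near 0 and $\chi=0$ on $[r_0,\infty)$. For $v\in\mathcal O$ define

$$\psi_v=\chi(\rho_v)\rho_v^{\lambda_v}\sin\lambda_v\theta_v,\qquad p_v=\rho_v^{-\lambda_v}\sin\lambda_v\theta_v-H_v,\qquad W_v=-\tfrac1\pi\Delta^{-1}p_v .$$

Here $H_v$ is the bounded harmonic function that makes $p_v$ vanish on $\partial\Omega\setminus\{v\}$. Since $p_v\in L^q$ for some $q>1$, we have $W_v\in H_0^1$. The maximum principle gives $0\le H_v\le C\rho_v^{\lambda_v}\sin\lambda_v\theta_v$, then $p_v>0$, and then $W_v>0$ throughout $\Omega$. The $W_v$ are linearly independent, because the $p_v$ blow up at different vertices.

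**Theorem 4.1.** *Let $m_v=(\Delta s_h,\Delta\psi_v)$. With $C$ independent of $h$ and $\Gamma$,*

$$\Big\|s_h-s-\sum_{v\in\mathcal O}m_vW_v\Big\|\le Ch^{\sigma},\qquad |m_v|\le Ch^{\lambda_v-2}.$$

The numbers $m_v$ can be computed from the trained spline, and the $W_v$ depend only on $\Omega$. Theorem 4.1 therefore also provides a repair: $s_h-\sum_v m_vW_v$ converges to $s$, uniformly over all targets.

### 4.2 Convergence and Divergence for a Fixed Target

The amplitudes are governed by a problem on the sector $K=\{0<\theta<\omega\}$, where $\pi/2<\omega<\pi$. For $\tau>0$, the map $J\xi=\xi_1+\tau e^{i\omega}\xi_2$ sends the quadrant $Q=(0,\infty)^2$ onto $K$. A *spline on $K$* is a tensor-product spline on $Q$ with integer knots, clamped at 0, composed with $J^{-1}$. Put $\lambda=\pi/\omega$ and $\zeta=\rho^\lambda\sin\lambda\theta$. We need two such splines.

- $Z$ minimizes $\|D^2(Z-\zeta)\|_{L^2(K)}$ among splines vanishing on $\partial K$.
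- $G^\gamma$ has the control point $1-\frac2\pi\arg\xi$ at each Greville point $\xi\neq0$, and the control point $\gamma$ at the corner.

Define

$$\kappa_\gamma(\omega,\tau)=-\int_K\Delta G^\gamma\,\Delta Z,\qquad \mu(\omega,\tau)=\int_K|\Delta Z|^2 .\tag{2}$$

Both are finite, and $\mu>0$ (Lemma A.3).

Let $\mathcal O_\Gamma$ be the set of obtuse vertices that are endpoints of $\Gamma$. For $v\in\mathcal O_\Gamma$, let $a_v$ be the length of the side along which $\Gamma$ leaves $v$, and let $\tau_va_v$ be the length of the other side at $v$.

**Theorem 4.2.** *Fix a target $\Gamma$.*

*(a) If $\mathcal O_\Gamma=\emptyset$, then $\|s_h-s\|\le Ch^\sigma$. The constant depends on $\Gamma$ only through a lower bound for the distance from its endpoints to $\mathcal O$.*

*(b) Otherwise, let $\lambda=\min_{v\in\mathcal O_\Gamma}\lambda_v$. As $h\to0$,*

$$h^{2-\lambda}(s_h-s)\longrightarrow\sum_{v\in\mathcal O_\Gamma,\ \lambda_v=\lambda}a_v^{\lambda-2}\,\kappa_\gamma(\omega_v,\tau_v)\,W_v\qquad\text{in }L^2(\Omega).$$

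**Theorem 4.3.** *For every $d\ge3$ and every $\gamma$, the function $\kappa_\gamma$ is real-analytic on $(\pi/2,\pi)\times(0,\infty)$ and is not identically zero. In particular, its zero set is closed and has measure zero.*

Thus a jump at an obtuse vertex almost always causes divergence. When a single vertex contributes, the limit has one sign, so the error blows up on every subset of $\Omega$ of positive measure.

The mechanism is the biharmonic function $(\rho/h)^{2-\lambda}\sin\lambda\theta$, which vanishes on both sides. At the mesh scale it is comparable to the jump, both in size and in loss, so the minimizer can use it to lower the residual near the corner. It grows away from the corner exactly when the angle is obtuse.

### 4.3 Smoothed Jumps and Families of Targets

A common remedy for a jump is to smooth it. Let $\varphi$ be smooth and nondecreasing, with $\varphi=0$ on $[0,1]$ and $\varphi=1$ on $[2,\infty)$.

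**Theorem 4.4.** *Suppose $\mathcal O_\Gamma=\{v\}$, where $v$ is a vertex of largest angle, and put $\lambda=\lambda_v$. Let $s_{h,\delta}$ solve (1) for the data $\varphi(\rho_v/\delta)\,g$, and set*

$$\Lambda=\frac\lambda\pi\,\mu(\omega_v,\tau_v)\,(a_vh)^{2\lambda-2}\,\delta^{-\lambda}\int_1^\infty\varphi(r)\,r^{-1-\lambda}dr .$$

*There are $M_0$ and $C$ such that, as $\delta\to0$ and uniformly in $h\le\delta/M_0$,*

$$\|s_{h,\delta}-s+\Lambda W_v\|\le\Lambda\big[C(h/\delta)^{2-\lambda}+o(1)\big]+o(1).\tag{3}$$

*Consequently there is $M$ such that, along any sequence with $Mh\le\delta\to0$,*

$$s_{h,\delta}\to s\ \text{ in }L^2(\Omega)\quad\Longleftrightarrow\quad\delta/h^{2-2/\lambda}\to\infty .$$

Since $2-2/\lambda<1$, smoothing over a large fixed number of knot intervals is not enough. If $\delta$ is a constant multiple of $h^{2-2/\lambda}$, the minimizers converge to a wrong limit $s-cW_v$ with $c>0$.

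PI-BSNet is designed for families of boundary conditions, so the worst error over all targets is of particular interest.

**Theorem 4.5.** *If $\Omega$ is a rectangle, then $\sup_\Gamma\|s_h-s\|\le Ch^{1/2}$. Otherwise, let $\omega>\pi/2$ be its largest angle. There are $c,C>0$ such that, for all small $h$,*

$$c\,h^{\pi/\omega-2}\le\sup_\Gamma\|s_h-s\|\le C\,h^{\pi/\omega-2}.$$

### 4.4 Data Losses and Finite Horizons

**Theorem 4.6.** *Fix a data weight $w\ge0$.*

*(a) Let $s_h^w$ minimize $\|\Delta\phi\|^2+w\|\phi-s\|^2$ under the constraint in (1). If $\nu$ is the first Dirichlet eigenvalue of $-\Delta$, then*

$$(1+w/\nu^2)^{-1}\|s_h-s\|\le\|s_h^w-s\|\le\|s_h-s\|.$$

*(b) Let $U$ be the bounded solution of $\partial_tU=\Delta U$ on $\Omega\times(0,T)$ with lateral data $g$ and initial data 0. Take the tensor product of $S_h$ with any clamped $C^1$ spline space in time of degree at least 2. Assign the initial control points first, and then the lateral ones, so that the lateral trace is $g_h$. Let $U_h$ minimize*

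$$\int_0^T\big(\|\partial_t\Phi-\Delta\Phi\|^2+w\|\Phi-U\|^2\big)\,dt$$

*over such splines $\Phi$. Then $\sup_t\|U_h(t)-U(t)\|\ge c\|s_h-s\|-C$, where $c,C>0$ depend only on $\Omega$, $T$ and $w$.*

Hence the divergence survives noiseless data on the whole domain, and any refinement in time.

## 5 Examples

### 5.1 Correlated Noise on a Square

Consider the equation $\sum A_{ij}\partial_i\partial_js=0$ on the unit square, with the bottom side as target. Let $r=A_{12}/\sqrt{A_{11}A_{22}}$ be the correlation. The map $A^{-1/2}$ turns the problem into (1) on a parallelogram.

If $r=0$, the minimizers converge. If $r\neq0$, exactly one endpoint of the target becomes obtuse, with $\omega=\arccos(-|r|)$ and $\tau=\sqrt{A_{11}/A_{22}}$. By Theorems 4.2 and 4.3, for almost every $A$ there is $c>0$ with

$$\|s_h-s\|\sim c\,\ell^{\,2-\pi/\arccos(-|r|)}\qquad(\ell\to\infty).$$

The exponent is $1/2$ at correlation $1/2$, and it tends to 1 as $|r|\to1$.

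The exceptional set cannot simply be dropped. Suppose $A_{11}=A_{22}$ and $\gamma=\frac12$. Reflection in the diagonal through the obtuse vertices preserves $S_h$ and both functions $\psi_v$, so only the even part of $g$ contributes to $m_v$. That part is half the exit data of a target ending at the two acute vertices. Theorems 4.1 and 4.2(a) then give $m_v=O(h^\sigma)$, and so $s_h\to s$.

### 5.2 Diffusion on a Trapezoid

Wang et al. consider $\partial_x^2+\alpha\partial_y^2$ on $\{0<y<1,\ |x|<1-y/2\}$, with a bilinear parametrization. For $\alpha>0$, rescaling $y$ gives a largest angle of $\pi/2+\arctan(\sqrt\alpha/2)$. For $\alpha=1$, the worst error over all targets grows like $\ell^{0.45\ldots}$. A jump at a top vertex must be smoothed over a width much larger than $h^{0.70\ldots}$.

Their experiment takes the whole boundary as the target, so it has no lateral jump and is consistent with these results.

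## 6 Discussions

**Hard versus soft constraints.** The minimizers of $\|\Delta\phi\|^2+\|\phi-g\|^2_{L^2(\partial\Omega)}$ over all of $S_h$ converge for every target. Indeed, this loss controls $\|\phi-s\|^2$ by (F1) below. Its minimum tends to zero, because $g$ is an $L^2$ limit of traces of harmonic $H^2$ functions. The advantage of hard constraints for smooth solutions is thus reversed by a jump at an obtuse vertex.

**Limitations.** The results concern exact minimizers of the integrated loss, in two space dimensions. We do not determine the zero set of $\kappa_\gamma$, so Theorem 4.3 does not decide a particular corner shape. Theorems 4.4 and 4.5 have no such restriction. We do not analyze a mismatch that occurs only between initial and boundary data, and we do not claim that the exponent $\sigma$ is optimal.

## 7 Conclusion

For hard-constrained B-spline minimizers with discontinuous Dirichlet data, the critical angle is $\pi/2$, measured in the metric of the diffusion. Beyond it, adding control points generically increases the error, at an exact polynomial rate. The growing part of the error lies in an explicit space of dimension at most three, and it can be removed after training.

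## A Proof of Theorems

### A.1 Standard Facts and Supporting Lemmas

**(F1) Convex polygons** (Grisvard, 1992, Ch. 2). The map $\Delta:H^2\cap H_0^1\to L^2$ is an isomorphism, and $\|D^2\phi\|=\|\Delta\phi\|$ on its domain. By Green's formula and approximation, a bounded harmonic function with piecewise continuous boundary values $f$ has norm at most $C\|f\|_{L^2(\partial\Omega)}$.

We also use a Hardy inequality. If $\phi$ vanishes on both edges of a sector of angle less than $\pi$, then on the part $A_r$ of the sector where $r<\rho<2r$,

$$r^{-2}\|\phi\|_{L^2(A_r)}+r^{-1}\|\nabla\phi\|_{L^2(A_r)}\le C\|D^2\phi\|_{L^2(A_r)}.\tag{4}$$

This follows by scaling and compactness, since no nonzero affine function vanishes on both edges.

**(F2) Corner expansion** (Kondrat'ev, 1967; Nazarov & Plamenevsky, 1994, Ch. 2). Let $\rho$ be the distance to the set of vertices, and suppose that $[z]:=\sum_{j\le2}\|\rho^{j-1-\sigma}D^jz\|$ is finite. Then

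$$\Delta^{-1}z=\sum_{v\in\mathcal O}c_v\psi_v+\Psi,\qquad c_v=-\tfrac1\pi(z,p_v),\qquad\sum_{j\le3}\|\rho^{-\sigma}D^j\Psi\|+\|\rho^{1-\sigma}D^4\Psi\|\le C[z].$$

The smooth terms $\chi\rho^2\sin2\theta$ that arise at right angles are included in $\Psi$.

**(F3) Quasi-interpolation** (see de Boor, 1978). For each $B_i$, interpolate a given function by a polynomial at $d+1$ equispaced points, endpoints included, of the first knot interval in the support of $B_i$. Take the $i$-th B-spline coefficient of that polynomial. The tensor product of this construction is a local projector $\Pi$ onto the splines. It is bounded in the maximum norm and preserves zero boundary values.

Let $R$ be a cell and $\tilde R$ its neighbourhood of width $Ch$. In parameter coordinates, the Bramble–Hilbert lemma gives

$$\|D^j(\phi-\Pi\phi)\|_{L^p(R)}\le Ch^{k-j}\|D^k\phi\|_{L^p(\tilde R)},\qquad j\le2\le k\le4,\quad p\in\{2,\infty\}.\tag{5}$$

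Apply (5) on the cells near a vertex and on the remaining cells, with $k=2$ and $k=3$ respectively for $\psi_v$, and with $k=3$ and $k=4$ for $\Psi$. This gives

$$\|\psi_v-\Pi\psi_v\|_{H^2}\le Ch^{\lambda_v-1},\qquad\|\Psi-\Pi\Psi\|_{H^2}\le Ch^{1+\sigma}[z].\tag{6}$$

The Schoenberg operator $V_h$ uses the values at the Greville points as control points. It is local and bounded in the maximum norm, and it reproduces $1,x,y,xy$. At distance at least $dh$ from the ends of the interval, $V_hx^2-x^2$ is constant.

Let $P_h$ be the orthogonal projection onto $\Delta S_h^0$, and put $q_v=(I-P_h)\Delta\psi_v$. If $G\in S_h$ has boundary values $g_h$, then $\Delta s_h=(I-P_h)\Delta G$. Together with (6), this gives

$$m_v=(\Delta G,q_v),\qquad\|q_v\|\le Ch^{\lambda_v-1}.\tag{7}$$

The following lemmas are proved in Appendix B.

**Lemma A.1.** *Let $\phi\in S_h$ satisfy $P_h\Delta\phi=0$, and let $u$ be harmonic with the same boundary values. Then*

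$$\Big\|\phi-u-\sum_{v\in\mathcal O}(\Delta\phi,\Delta\psi_v)W_v\Big\|\le Ch^{1+\sigma}\|\Delta\phi\|.$$

**Lemma A.2.** *For exit data, there is $G_h\in S_h$ with boundary values $g_h$ and $\|\Delta G_h\|\le C/h$, uniformly in $\Gamma$.*

**Lemma A.3.** *Let $\mathcal H$ be the space of splines on $K$ that vanish on $\partial K$ and have square-integrable Hessian. It is a Hilbert space under $\|D^2\phi\|=\|\Delta\phi\|$, and its compactly supported elements are dense. If $P$ is the orthogonal projection onto $\Delta\mathcal H$, then $Z$ exists, is unique, and satisfies*

$$-\Delta Z=(I-P)\Delta(\zeta-\Pi\zeta)\neq0 .$$

*Moreover $D^2G^\gamma\in L^2(K)$. In (2), $G^\gamma$ may be replaced by any spline with the same boundary values and square-integrable Hessian.*

**Lemma A.4.** *Let $v\in\mathcal O$ have adjacent sides of lengths $a$ and $\tau a$. Then $(ah)^{2-2\lambda_v}\|q_v\|^2\to\mu(\omega_v,\tau)$, and the norm of $q_v$ outside any fixed neighbourhood of $v$ is $o(h^{\lambda_v-1})$. If $v\in\mathcal O_\Gamma$, then $(a_vh)^{2-\lambda_v}m_v\to\kappa_\gamma(\omega_v,\tau_v)$.*

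**Lemma A.5.** *Let $v\in\mathcal O$, and suppose that no endpoint of $\Gamma$ lies within distance $4r_0$ of $v$. Then $|m_v|\le Ch^\sigma(1+\|s_h-s\|)$, with $C$ independent of $\Gamma$.*

### A.2 Error Expansion (Theorems 4.1 and 4.2)

*Proof of Theorem 4.1.* By Lemma A.2, $\|\Delta s_h\|\le C/h$. The function $g_h-g$ is bounded and vanishes beyond distance $Ch$ from the endpoints of $\Gamma$. By (F1), the harmonic extension $u$ of $g_h$ therefore satisfies $\|u-s\|\le Ch^{1/2}$. Lemma A.1 gives the first bound, and (7) gives the second. ∎

*Proof of Theorem 4.2.* The statement does not involve $r_0$, so we may choose $r_0$ such that Lemma A.5 applies at every $v\in\mathcal O\setminus\mathcal O_\Gamma$. Theorem 4.1 then gives

$$\Big\|s_h-s-\sum_{v\in\mathcal O_\Gamma}m_vW_v\Big\|\le Ch^\sigma(1+\|s_h-s\|).$$

For small $h$ the last term can be absorbed. This proves (a), the remaining values of $h$ being covered by Theorem 4.1. In case (b), absorption gives $\|s_h-s\|\le Ch^{\lambda-2}$. Multiply the displayed inequality by $h^{2-\lambda}$ and apply Lemma A.4. ∎

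### A.3 The Coefficient Is Almost Never Zero (Theorem 4.3)

We prove analyticity, and then estimate $\kappa_\gamma$ for an angle near $\pi/2$ and very thin cells.

*Step 1: analyticity.* In the coordinates $\xi$, the space $\mathcal H$ and the spline $G^\gamma$ do not depend on $(\omega,\tau)$. The Laplacian becomes a constant-coefficient operator $L:\mathcal H\to L^2(Q)$, which is bounded below and analytic in $(\omega,\tau)$. Hence $P=L(L^*L)^{-1}L^*$ is analytic. The formula

$$\zeta(J\xi)=\tfrac1{2i}\big[(\xi_1+\tau e^{i\omega}\xi_2)^{\lambda}-(\xi_1+\tau e^{-i\omega}\xi_2)^{\lambda}\big]$$

extends holomorphically to nearby complex parameters. By homogeneity and (5), locally uniformly in the parameters,

$$|D^2(\zeta-\Pi\zeta)|\le C\min\big(|\xi|^{\operatorname{Re}\lambda-2},\,|\xi|^{\operatorname{Re}\lambda-4}\big).\tag{8}$$

Thus $D^2(\zeta-\Pi\zeta)$ is holomorphic with values in $L^2(Q)$. By Lemma A.3, $\kappa_\gamma$ is analytic.

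*Step 2: thin cells.* Take $\tau=1/n$ with $n\in\mathbb N$, and write points of $K$ as $x+e^{i\omega}y$. The knot spacings in $x$ and $y$ are then $1$ and $1/n$. From now on, let

$$L=\partial_x^2+2|\cos\omega|\,\partial_x\partial_y+\partial_y^2=\sin^2\omega\;\Delta ,$$

and take inner products with respect to $dx\,dy$. The corner basis function is $b=B(x)B(ny)$, where $B(x)=(1-x)_+^d$. Writing $Z_n$ for $Z$, we have

$$\kappa_\gamma(\omega,1/n)=\kappa_0(\omega,1/n)-\gamma\,(\sin\omega)^{-3}(LZ_n,Lb).\tag{9}$$

Let $Z_*=\Pi\zeta$ be formed on the mesh with $n=1$. It is a spline on every one of these meshes. Put $Y_n=Z_n-Z_*$ and $\varepsilon=\|D^2(\zeta-Z_*)\|$. Minimality of $Z_n$ gives

$$\|LZ_n\|+\|D^2Y_n\|\le C\varepsilon.$$

Here and below, constants are uniform in $n$ and in $\omega$ near $\pi/2$. As $\omega\to\pi/2$, the function $\zeta$ tends to the spline $2xy$. Hence $\varepsilon\to0$ by (8) and dominated convergence, and $\partial_x\partial_yZ_*\to2$ locally uniformly. The second and third derivatives of $Z_*$ are uniformly bounded, by (5) and the inverse inequality.

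The boundary values of $G^0$ are $1-B(x)$ on $y=0$ and $0$ on $x=0$. They do not depend on $n$. By Lemma A.3 we may use the same extension for all $n$, so $\kappa_0(\omega,1/n)$ is bounded.

*Step 3: a better extension of the corner value.* The Gram matrix of the B-splines on $[0,\infty)$ with integer knots is banded and boundedly invertible on $\ell^2$. The entries of its inverse therefore decay exponentially away from the diagonal (Demko et al., 1984). So the first dual basis function $k$ is an exponentially decaying spline, and

$$\int_0^\infty k\,\phi\,dx=\phi(0)\quad\text{for every spline $\phi$ of polynomial growth.}\tag{10}$$

In particular, $\int k=1$ and $k(0)=\int k^2>0$. Put $\beta(y)=B(ny)$. The spline

$$\tilde b=\frac{k(x)}{k(0)}\,\beta(y)+\Big(B(x)-\frac{k(x)}{k(0)}\Big)B(y)$$

has the same boundary values as $b$. Since $\|\beta'\|\le Cn^{1/2}$, it satisfies $\|L\tilde b-k\beta''/k(0)\|\le Cn^{1/2}$. Therefore

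$$k(0)\,(LZ_n,Lb)=(LZ_n,k\beta'')+O(n^{1/2}).\tag{11}$$

The function $\beta''$ is nonnegative and supported in $[0,1/n]$, with $\int\beta''=dn$ and $\int y\beta''=1$.

*Step 4: the three terms of $LZ_n$.* Let $I=(i,i+1)$ be a knot interval, let $0\le y\le1$, and let $j\in\{1,2\}$. The inverse inequality in $x$, the trace inequality and (4) give

$$\|\partial_x^j\partial_yY_n(\cdot,y)\|_{L^2(I)}\le C\|\partial_yY_n(\cdot,y)\|_{L^2(I)}\le C\|\partial_yY_n\|_{H^1(I\times(0,1))}\le C(1+i)\varepsilon .$$

Since $k$ decays exponentially, it follows that

$$\int_0^\infty|k|\,|\partial_x^j\partial_yY_n(x,y)|\,dx\le C\varepsilon .\tag{12}$$

We can now evaluate the right side of (11).

- The function $\partial_y^2Z_n(\cdot,y)$ is a spline in $x$ that vanishes at $x=0$. By (10), this term contributes nothing.
- The function $\partial_x^2Z_n$ vanishes at $y=0$. By (12) with $j=2$ and the bounds on $Z_*$, we have $|\int k\,\partial_x^2Z_n\,dx|\le Cy$. This term contributes $O(1)$.
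- By (12) with $j=1$, the integral $\int k\,\partial_x\partial_yZ_n\,dx$ tends to 2 as $\omega\to\pi/2$, uniformly in $n$ and $y\in[0,1]$. Fix $\omega>\pi/2$ so that it is at least 1. This term contributes at least $2|\cos\omega|\,dn$.

Hence $(LZ_n,Lb)\to+\infty$ as $n\to\infty$. By (9), $\kappa_\gamma\not\equiv0$ whenever $\gamma\ne0$.

*Step 5: the case $\gamma=0$.* Reflection in the bisector of $K$ preserves $\zeta$ and exchanges $G^\gamma$ with $1-G^{1-\gamma}$. After rescaling the mesh, this gives

$$\kappa_\gamma(\omega,\tau)=-\tau^{\lambda-2}\kappa_{1-\gamma}(\omega,1/\tau).$$

So $\kappa_0\not\equiv0$ as well. ∎

### A.4 Smoothing and Worst-Case Error (Theorems 4.4 and 4.5)

*Proof of Theorem 4.4.* Let $E$ be the side along which $\Gamma$ leaves $v$, and write $a=a_v$ and $\rho=\rho_v$. Choose $r_0$ so that the other endpoint of $\Gamma$ has $\rho>4r_0$. For small $\delta$,

$$\varphi(\rho/\delta)g=\varphi(\rho/\delta)\chi(\rho)g+(1-\chi(\rho))g.$$

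The last term is the average, with density $-\chi'(r)$, of the exit data of the arcs $\Gamma\cap\{\rho>r\}$. Their endpoints stay away from $\mathcal O$. By linearity and Theorem 4.2(a), this term contributes $O(h^\sigma)$ to the error. It remains to treat the first term. Let $\phi$ be its minimizer.

*An extension.* Use parameter coordinates with $v=(0,0)$ and $E=\{y=0\}$. Let $\eta$ be smooth, with $\eta=1$ on $[0,\frac12]$ and $\eta=0$ on $[1,\infty)$, and put

$$\Theta(x,y)=\varphi(ax/\delta)\,\chi(ax)\,\eta(y/x).$$

This function extends the data and satisfies $|D^k\Theta|\le C\rho^{-k}$. It is supported where $\delta/a\le x\le\frac14$ and $y\le x$. If $M_0$ is large, it vanishes within $Ch$ of the other three sides, and it is independent of $y$ within $Ch$ of $E$.

On every cell, $V_h$ therefore reproduces the local quadratic Taylor polynomial of $\Theta$ up to an additive constant. It follows that $|D^j(\Theta-V_h\Theta)|\le Ch^{3-j}\rho^{-3}$ for $j=1,2$, with support in $\{\rho\ge c\delta\}$. Hence

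$$\|\Delta(\Theta-V_h\Theta)\|\le Ch\delta^{-2},\qquad\|\Delta\phi\|\le\|\Delta V_h\Theta\|\le C\delta^{-1}.\tag{13}$$

*The singular coefficients.* Apply (F2) to $z=\Delta\Theta$, for which $[z]\le C\delta^{-2-\sigma}$. Green's formula gives $c_{v'}=\frac1\pi\int_E\Theta\,\partial_np_{v'}$ for $v'\in\mathcal O$. On $E\cap\{\rho\le r_0\}$ we have $\partial_np_v=-\lambda\rho^{-\lambda-1}+O(1)$, and $\partial_np_{v'}=O(1)$ for $v'\ne v$. Here we used that a bounded harmonic function vanishing on both sides of a convex corner has bounded gradient there. Thus

$$c_v=-\frac\lambda\pi\,\delta^{-\lambda}\int_1^\infty\varphi(r)r^{-1-\lambda}dr+O(1),\qquad c_{v'}=O(1)\quad(v'\ne v).$$

*The amplitudes.* Since $v$ has the largest angle, $\|q_{v'}\|\le Ch^{\lambda-1}$ for all $v'\in\mathcal O$. Use (7) with $G=V_h\Theta$, then (13) and (6), noting that $h^{1+\sigma}\delta^{-2-\sigma}\le h\delta^{-2}$. This gives

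$$(\Delta\phi,\Delta\psi_{v'})=\sum_{v''\in\mathcal O}c_{v''}(q_{v''},q_{v'})+O(h^\lambda\delta^{-2}).$$

By Lemma A.4, $c_v\|q_v\|^2=-\Lambda(1+o(1))$, and every other term in these sums is $o(\Lambda)$. Also $h^\lambda\delta^{-2}\le C\Lambda(h/\delta)^{2-\lambda}$.

The remainder in Lemma A.1 is at most $Ch^{1+\sigma}/\delta=o(1)$. The boundary values of $\phi$ differ from $\chi(\rho)g$ by $O(\delta^{1/2})$ in $L^2(\partial\Omega)$. Together with (F1), this proves (3).

Finally, choose $M\ge M_0$ with $CM^{\lambda-2}\le\frac14\|W_v\|$. For $Mh\le\delta\to0$, (3) gives

$$\tfrac12\Lambda\|W_v\|-o(1)\le\|s_{h,\delta}-s\|\le\tfrac32\Lambda\|W_v\|+o(1).\tag{14}$$

Since $\Lambda$ is a constant multiple of $(h^{2-2/\lambda}/\delta)^\lambda$, the equivalence follows. ∎

*Proof of Theorem 4.5.* The upper bounds follow from Theorem 4.1. For a rectangle, $\mathcal O$ is empty and $\sigma=\frac12$ is admissible.

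For the lower bound, let $\Gamma$ be half of a side, starting at a vertex $v$ of largest angle, and take $\delta=Mh$. By (14), $\|s_{h,\delta}\|\ge ch^{\lambda_v-2}$ for small $h$. The smoothed data are the average, with density $\varphi'(r)$, of the exit data of the arcs $\Gamma\cap\{\rho_v>r\delta\}$. By linearity, one of these arcs has a minimizer of norm at least $ch^{\lambda_v-2}$. Its exact solution takes values in $[0,1]$, which proves the claim. ∎

### A.5 Data Losses and Finite Horizons (Theorem 4.6)

Define $\mathcal T_hf\in S_h^0$ by $(\Delta\mathcal T_hf,\Delta\phi)=(f,\phi)$ for all $\phi\in S_h^0$. This operator is self-adjoint on $L^2$. It satisfies $0\le\mathcal T_h\le\nu^{-2}$, because $\|\Delta\phi\|\ge\nu\|\phi\|$.

(a) Subtracting the optimality conditions for $s_h^w$ and $s_h$ gives $(I+w\mathcal T_h)(s_h^w-s)=s_h-s$. Both inequalities follow.

(b) Let $\vartheta(t)=t(T-t)$. For $\phi\in S_h^0$, the product $\vartheta\phi$ is an admissible variation, so

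$$\int_0^T\big[(\partial_tU_h-\Delta U_h,\ \vartheta'\phi-\vartheta\Delta\phi)+w\vartheta\,(U_h-U,\phi)\big]dt=0.$$

Put $U_0=\int\vartheta U_h\,dt$ and $U_1=\int\vartheta'U_h\,dt$. Since $\int\vartheta'=0$ and the lateral trace is constant in time, $U_1\in S_h^0$. After integration by parts in time, the two cross terms sum to $(U_1,\Delta\phi)-(\Delta U_1,\phi)=0$. What remains is

$$(\Delta U_0,\Delta\phi)=-(f,\phi),\qquad f=\int_0^T\big[\vartheta'\partial_tU_h+w\vartheta(U_h-U)\big]dt .$$

The boundary values of $U_0$ are $(T^3/6)g_h$, so $U_0+\mathcal T_hf=(T^3/6)s_h$. Another integration by parts gives $\|f\|\le C(1+\sup_t\|U_h(t)\|)$. Hence $\|s_h\|\le C(1+\sup_t\|U_h(t)\|)$. Since $s$ and $U$ take values in $[0,1]$, the claim follows. ∎

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.1

Given $f\in L^2(\Omega)$, let $z=\Delta^{-1}f$. By (F1) and (4), $[z]\le C\|f\|$. In the expansion (F2) of $\Delta^{-1}z$, the coefficients are $c_v=-\frac1\pi(\Delta^{-1}f,p_v)=(f,W_v)$. Since $\phi-u\in H^2\cap H_0^1$ and $\Delta\phi\perp\Delta S_h^0$,

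$$(\phi-u,f)=(\Delta\phi,z)=\sum_{v\in\mathcal O}(\Delta\phi,\Delta\psi_v)(W_v,f)+(\Delta\phi,\Delta(\Psi-\Pi\Psi)).$$

By (6), the last term is at most $Ch^{1+\sigma}\|\Delta\phi\|\,\|f\|$ in absolute value. ∎

### B.2 Proof of Lemma A.2

Let $\Theta$ be the bounded harmonic function on the *parameter square* with boundary values $g\circ F$, and give it the value $\gamma$ at the two jumps. Let $r$ be the distance to the jumps. Where the data are constant, $\Theta$ extends harmonically by reflection across a side, or across both sides at a corner. Hence $|D^k\Theta|\le Cr^{-k}$ up to the boundary, uniformly in $\Gamma$.

Put $G_h=(V_h\Theta)\circ F^{-1}$. Since $V_h$ is local, is bounded and reproduces affine functions, the inverse inequality gives $|D^kV_h\Theta|\le C(r+h)^{-k}$ for $k\le2$. Integration yields $\|\Delta G_h\|\le C/h$. ∎

### B.3 Proof of Lemma A.3

Let $\phi\in H^2_{\rm loc}(\overline K)$ vanish on $\partial K$, with $D^2\phi\in L^2$. By (4), the truncations $\phi_r=\chi(\rho/r)\phi$ satisfy $\|D^2(\phi_r-\phi)\|\to0$ as $r\to\infty$. Applying (F1) on large triangles gives $\|D^2\phi\|=\|\Delta\phi\|$. If $\phi\in\mathcal H$, then $\Pi\phi_r\to\phi$ in $\mathcal H$ by (5), which proves density. Completeness follows from (4).

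By (8), $D^2(\zeta-\Pi\zeta)\in L^2$. The competitors for $Z$ with finite cost thus form the affine space $\Pi\zeta+\mathcal H$, and their cost equals $\|\Delta(Z-\zeta)\|$. This gives existence, uniqueness and the formula for $\Delta Z$. The cost is not zero, because $D^2\zeta$ is unbounded near the vertex and $D^2Z$ is bounded there.

The argument of B.2 gives $|D^2G^\gamma|\le C(1+|\xi|)^{-2}$. The last claim holds because $\Delta Z\perp\Delta\mathcal H$. ∎

### B.4 Proof of Lemma A.4

After a similarity, we may assume that $a=1$, $v=F(0)=0$ and $DF(0)=J$. Write $\lambda=\lambda_v$. On $Q_h=(0,1/h)^2$, put $F_h(\xi)=F(h\xi)/h$ and

$$L_h\phi=|\det DF_h|^{1/2}\,\big(\Delta(\phi\circ F_h^{-1})\big)\circ F_h,$$

extended by zero to $Q$. Define $L$ in the same way with $J$ in place of $F_h$, and identify functions on $K$ and $Q$ through $J$. The second-order coefficients of $L_h$ are bounded and converge locally uniformly to those of $L$. Its first-order coefficients are $O(h)$.

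The functions $\zeta_h(\xi)=h^{-\lambda}\psi_v(F(h\xi))$ satisfy $|D^k\zeta_h|\le C|\xi|^{\lambda-k}$. They converge to $\zeta$ locally uniformly, and with all derivatives away from 0. By (5), $f_h=L_h(\zeta_h-\Pi\zeta_h)$ obeys the bound in (8). By dominated convergence, $f_h\to f=L(\zeta-\Pi\zeta)$ in $L^2(Q)$.

Let $L_h\phi_h$ be the orthogonal projection of $f_h$ onto the image under $L_h$ of the splines that vanish on $\partial Q_h$. We claim that $L_h\phi_h\to Pf$ in $L^2(Q)$.

By (F1) and scaling, $\|D^2\phi_h\|\le C$. By (4) and local finite dimensionality, a subsequence of $\phi_h$ converges locally to some $\phi\in\mathcal H$, and then $L_h\phi_h\rightharpoonup L\phi$. For compactly supported $\eta\in\mathcal H$ and small $h$, we have $(f_h-L_h\phi_h,L_h\eta)=0$. Passing to the limit and using density gives $L\phi=Pf$. Finally,

$$\|L_h\phi_h\|^2=(L_h\phi_h,f_h)\to(Pf,f)=\|Pf\|^2 .$$

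So the convergence is strong. The limit is unique, which proves the claim for the whole sequence.

Thus $\hat q_h=f_h-L_h\phi_h$ converges in $L^2(Q)$ to $(I-P)f=-LZ$. Up to the isometric change of variables, $\hat q_h$ is $h^{1-\lambda}q_v$. This proves the first two assertions.

Now let $v\in\mathcal O_\Gamma$, with $\Gamma$ leaving $v$ along the first axis, and take $\Theta$ and $G_h$ from B.2. The difference $\Theta-(1-\frac2\pi\arg)$ is bounded and harmonic, and it vanishes on both sides near the corner. It therefore tends to 0 at the corner. So each control point of $\hat G_h(\xi)=G_h(F(h\xi))$ converges to the corresponding control point of $G^\gamma$. Since $\|L_h\hat G_h\|=h\|\Delta G_h\|\le C$, we have $L_h\hat G_h\rightharpoonup LG^\gamma$. By (7),

$$h^{2-\lambda}m_v=(L_h\hat G_h,\hat q_h)\to-(LG^\gamma,LZ)=\kappa_\gamma(\omega_v,\tau_v).\qquad∎$$

### B.5 Proof of Lemma A.5

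By (7) and Lemma A.2, it suffices to consider small $h$. Let $D_r=\Omega\cap\{\rho_v<r\}$. The spline $\phi=s_h-g(v)$ vanishes on $\partial\Omega\cap\overline{D_{3r_0}}$.

Fix $2r_0\le r<r'\le3r_0$. Let $\eta$ be a smooth cutoff equal to 1 for $\rho_v\le r$ and to 0 for $\rho_v\ge(r+r')/2$. Since $\Pi\phi=\phi$, on each cell we may subtract from $\eta^2$ its value at a point of that cell without changing $(I-\Pi)(\eta^2\phi)$. Then (5) with $k=2$ and the inverse inequality give

$$\|(I-\Pi)(\eta^2\phi)\|_{H^2}\le C\|\phi\|_{H^1(D_{r'})}.$$

Moreover, $\Pi(\eta^2\phi)$ belongs to $S_h^0$ and is supported in $\overline{D_{r'}}$. Using (F1), the product rule, the orthogonality $\Delta\phi\perp\Delta S_h^0$ and interpolation, we obtain

$$\begin{aligned}\|\phi\|_{H^2(D_r)}^2\le C\|\Delta(\eta\phi)\|^2&\le C\big|(\Delta\phi,\Delta(\eta^2\phi))\big|+C\|\phi\|_{H^2(D_{r'})}\|\phi\|_{H^1(D_{r'})}\\&\le C\|\phi\|_{H^2(D_{r'})}\|\phi\|_{H^1(D_{r'})}\le C\|\phi\|_{H^2(D_{r'})}^{3/2}\|\phi\|^{1/2}.\end{aligned}$$

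We may assume $\phi\neq0$. The ratio $X_r=\|\phi\|_{H^2(D_r)}/\|\phi\|$ then satisfies $X_r\le CX_{r'}^{3/4}$, and $X_{3r_0}\le Ch^{-2}$ by the inverse inequality. Iterating over finitely many radii gives $X_{2r_0}\le C_\epsilon h^{-\epsilon}$ for any $\epsilon>0$. Take $\epsilon=\lambda_v-1-\sigma$. Since $\psi_v-\Pi\psi_v$ is supported in $\overline{D_{2r_0}}$, (6) yields

$$|m_v|=\big|(\Delta\phi,\Delta(\psi_v-\Pi\psi_v))\big|\le Ch^{\sigma}\|\phi\|\le Ch^\sigma(1+\|s_h-s\|).\qquad∎$$
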